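# Anchors Made Optimal: The Gradient Complexity of Finite-Sum Minimization on Every Data Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several stochastic gradient methods avoid the full gradient by evaluating a few anchor samples and propagating the result to their neighbors. We determine how much any algorithm can gain from such neighborhood information. Consider a strongly convex finite sum whose gradients are Lipschitz in an arbitrary metric on the samples, or have bounded energy on an arbitrary graph. We prove that the number of gradient queries needed to reduce the error by a constant factor is the value of a facility location problem. An anchor serving a fraction $\pi$ of the data costs $1+\sqrt{\kappa\pi}$, where $\kappa$ is the condition number, and the mean distance to the anchors is charged quadratically. Summing this value over accuracy levels gives the optimal convergence curve, up to logarithmic factors that do not depend on the accuracy. The upper bound is attained by a semi-stochastic anchor method. The lower bound holds for every geometry and every randomized algorithm. For manifolds we obtain the exact exponents, and for vertex-transitive graphs a formula in the Laplacian spectrum.

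## 1 Introduction

*Regularized risk minimization* seeks the minimizer $w^*$ of

$$F(w)=\frac1n\sum_{i=1}^n f_i(w)+R(w),\tag{1}$$

where the losses $f_i$ are convex and $L$-smooth and $R$ is $\mu$-strongly convex. Write $\kappa=L/\mu$.

Two extreme cases are well understood. For unrelated losses, variance reduction [2] with acceleration [3] halves the error in $O(n+\sqrt{n\kappa})$ gradient queries, which is essentially optimal [4]. If the gradients have variance $\sigma^2$, accelerated stochastic gradient descent (SGD) halves an error $\varepsilon$ in $O(\sqrt\kappa+\sigma^2/(\mu\varepsilon))$ queries [5].

Many data sets lie between these extremes, because nearby samples have similar gradients. Mu, Liu and Fan [1] exploited this in S3GD, which replaces the full gradient by an approximation propagated from a few anchors. Their guarantee is convergence to a neighborhood of the optimum. Related ideas include stratified sampling [6], gradient sharing between neighbors [7], raw clusters [8] and interpolation on a grid [9, 10]. For $m$ clusters of equal size and within-cluster variance $\sigma_m^2$, the method of Kulunchakov and Mairal [11] halves the error in $O(m+\sqrt{m\kappa}+\sigma_m^2/(\mu\varepsilon))$ queries.

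These results are upper bounds for particular schemes. They leave open how many anchors a given data set needs, where the anchors belong, and whether a different use of the geometry could do much better.

We answer all three questions. Suppose that $\|\nabla f_i(w)-\nabla f_j(w)\|\le\delta(i,j)$ for a pseudometric $\delta$. An *anchor map* $a:[n]\to[n]$ assigns an anchor to each sample. Let $\pi_z$ be the fraction of samples assigned to the anchor $z$, and put

$$U(a)=\sum_{z\in a([n])}\big(1+\sqrt{\kappa\pi_z}\big),\qquad D(a)=\frac1n\sum_i\delta(i,a(i)),$$

$$\Phi_\delta(\varepsilon)=\min_a\Big\{U(a)+\frac{D(a)^2}{\mu\varepsilon}\Big\}.\tag{2}$$

Our contributions are as follows.

- **A characterization for every data set.** Reducing the error from $\Delta$ to $\varepsilon$ takes $\sum_{j\ge0:\,2^j\varepsilon\le\Delta}\Phi_\delta(2^j\varepsilon)$ queries, up to powers of $\log(n\kappa)$ (Theorems 3.1 and 4.1). To our knowledge, this is the first lower bound for finite sums that is tight for each metric on the data.
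- **An optimal anchor method.** It refreshes anchors at rates that depend on their masses, and it samples points according to their distances from the anchors. It remains optimal when the metric is unknown and changes with $w$, provided the squared distances obey a known convex constraint. This covers the usual graph-Laplacian assumption.
- **Explicit rates.** On a $\nu$-dimensional manifold with Lipschitz constant $M$, let $A=M^2/(\mu\varepsilon)$. For large $n$, a constant-factor reduction of the error costs
$$\Theta\big(\sqrt\kappa+A^{\nu/(\nu+2)}+\kappa^{2/(\nu+4)}A^{\nu/(\nu+4)}\big).$$

Several ingredients come from earlier work. The momentum toward a snapshot is that of Katyusha [3], and separate snapshots or momenta for separate components appear in [12, 13]. The anchor radii adapt those of Mettu and Plaxton [14], whose sum is known to estimate the cost of ordinary facility location [15]. Disjoint bumps are a classical device in lower bounds for integration [16]. The functions planted on the bumps are variants of those in [4, 17, 18].

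Section 2 describes the algorithm and its applications. Section 3 proves the upper bound, Section 4 proves the lower bound, and Section 5 concludes.

## 2 The Proposed Algorithm

### 2.1 Notations and Assumptions

Norms are Euclidean, $n\ge2$ and $\kappa\ge1$. The *mass* of a set of samples is its size divided by $n$. A *cell* of an anchor map is the set of samples assigned to one anchor. We write $F^*=F(w^*)$.

**Assumption 2.1 (convexity and smoothness).** Each $f_i:\mathbb R^d\to\mathbb R$ is convex with an $L$-Lipschitz gradient. The regularizer $R$ is known, closed and $\mu$-strongly convex.

**Assumption 2.2 (data geometry).** We are given a nonempty compact set $\mathcal D$ of pseudometrics on $[n]$ such that the matrices $(\delta(i,j)^2)_{i,j}$, $\delta\in\mathcal D$, form a convex set. For each $w$, some $\delta\in\mathcal D$ satisfies
$$\|\nabla f_i(w)-\nabla f_j(w)\|\le\delta(i,j)\quad\text{for all }i,j.$$

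A singleton $\mathcal D$ expresses Lipschitz dependence on the data. For a connected graph with weights $W_{ij}$, the constraint $\frac1n\sum_{i<j}W_{ij}\delta(i,j)^2\le1$ expresses bounded Laplacian energy.

A query $(i,w)$ returns $f_i(w)$ and $\nabla f_i(w)$. Consider randomized algorithms that work in every dimension, start from a point $w_0$ with $F(w_0)-F^*\le\Delta$, and guarantee $\mathbb E F(\hat w)-F^*\le\varepsilon$. Let $Q(\Delta,\varepsilon)$ be the least worst-case expected number of queries of such an algorithm. Define

$$\Phi(\varepsilon)=\max_{\delta\in\mathcal D}\Phi_\delta(\varepsilon),\qquad \Psi(\Delta,\varepsilon)=\sum_{j\ge0:\ 2^j\varepsilon\le\Delta}\Phi(2^j\varepsilon).$$

The function $\Phi$ is nonincreasing, and

$$1+\sqrt\kappa\le\Phi(\varepsilon)\le n+\sqrt{n\kappa},\qquad \Phi(\varepsilon)\le s\,\Phi(s\varepsilon)\quad(s\ge1).\tag{3}$$

### 2.2 Algorithmic Framework

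The method runs in phases, each of which halves the error. A phase follows a *plan*, which consists of:

- a partition of $[n]$ into nonempty strata $I_k$, with masses $P_k$;
- a random map $a:I_k\to[n]$ for each stratum, taking $m_k$ distinct values in expectation;
- a probability vector $q$ on $[n]$.

The plan comes with a number $V=\sum_kV_k$ such that, for all $w$ and $k$,

$$\sum_{i\in I_k}\frac{\mathbb E\|\nabla f_i(w)-\nabla f_{a(i)}(w)\|^2}{n^2q_i}\le V_k,\tag{4}$$

with the convention $0/0=0$.

**Algorithm 1 (one phase, with start $w_0$ and target $\varepsilon$).**

*Parameters.* Let $K_k$ be the least power of two that is at least $8(1+\sqrt{\kappa P_k/m_k})$. Set
$$\tau_k=\frac8{K_k+8},\qquad \Lambda=L\sum_k\tau_kP_k,\qquad p_i=\frac{q_i}2+\frac{L\tau_k}{2n\Lambda}\quad(i\in I_k).$$
Let $N$ be the least power of two that is at least $\max\{\max_kK_k,\ 128\Lambda/\mu,\ 64V/(\mu\varepsilon)\}$, and let $\eta=8/(\mu N)$. Stratum $k$ divides the $N$ steps into $K_k$ equal epochs.

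*Initialization.* Set $z_0=w_0$, and set every snapshot $\tilde w_k=w_0$.

*For $t=0,\dots,N-1$:*

1. For each stratum $k$ that starts an epoch, draw its map $a$ afresh and query its anchors at $\tilde w_k$. This defines $h_i=\nabla f_{a(i)}(\tilde w_k)$ for $i\in I_k$.
2. Draw $i\sim p$, and let $k$ be its stratum. With $y_k=(1-\tau_k)\tilde w_k+\tau_kz_t$, set
$$g_t=\frac1n\sum_jh_j+\frac{\nabla f_i(y_k)-h_i}{np_i}.$$
3. Set $z_{t+1}=\operatorname{prox}_{\eta R}(z_t-\eta g_t)$.
4. For each stratum $k$ that ends an epoch, replace $\tilde w_k$ by $(1-\tau_k)\tilde w_k+\tau_k\bar z$. Here $\bar z$ is the mean of the iterates produced in that epoch.

*Output.* Return $\hat w=\frac19w_0+\frac8{9N}\sum_{t=1}^Nz_t$.

The strata are evaluated at different points $y_k$. Their momenta are tuned so that the same output $\hat w$ is good for all of them.

### 2.3 Anchor Selection

Fix one pseudometric $\delta$, and let $\pi(i,r)$ be the mass of the closed ball of radius $r$ around $i$. For a price $\theta>0$, define

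$$u(\pi)=\theta\,\frac{1+\sqrt{\kappa\pi}}{\pi},\qquad r_i=\min_{r\ge0}\max\{r,\,u(\pi(i,r))\},\qquad \rho=\frac1n\sum_ir_i.\tag{5}$$

Since $u$ is decreasing, $r_i$ is the least $r$ with $r\ge u(\pi(i,r))$. The product $\theta\rho$ increases continuously from $0$ to $\infty$ with $\theta$.

**Algorithm 2 (anchors for target $\varepsilon$).**

1. Choose $\theta$ so that $\theta\rho=\mu\varepsilon$.
2. Scan the samples in nondecreasing order of $r_i$. Make $i$ an anchor unless an earlier anchor lies within distance $4r_i$.
3. Assign each sample to a nearest anchor.

An anchor map gives a plan as follows. Stratum $k$ is the union of the cells of *class $k$*, meaning those with mass in $(2^{-k-1},2^{-k}]$. Take $q_i\propto\delta(i,a(i))$, or any $q$ if these distances all vanish. Then (4) holds with $V=D(a)^2$, and

$$\sum_k\big(m_k+\sqrt{\kappa P_km_k}\big)\le\sqrt2\,U(a).\tag{6}$$

### 2.4 Instances of Applications

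We use the following observation. If every $\delta$-ball of radius $r$ has mass at most $1/m$, then

$$\Phi_\delta(\varepsilon)=\Omega\big(\min\{m+\sqrt{m\kappa},\ r^2/(\mu\varepsilon)\}\big).\tag{7}$$

Indeed, a cell of mass above $2/m$ has half of its samples farther than $r$ from its anchor. If such cells hold half of the data, then $D(a)\ge r/4$. Otherwise the smaller cells hold half of the data, and each costs at least $m/2+\sqrt{m\kappa/2}$ per unit of mass.

**Manifolds.** Let $\delta=M\cdot\mathrm{dist}$, where $\mathrm{dist}$ has diameter at most one. Assume its balls of radius $r$ have mass $\Theta(r^\nu)$ for $n^{-1/\nu}\le r\le1$. Constants in this example depend on these regularity parameters. Put $A=M^2/(\mu\varepsilon)$, and assume that $n$ is at least a large multiple of $(1+A)^{\nu/(\nu+2)}$.

A net of $m$ anchors gives $\Phi=O(m+\sqrt{m\kappa}+Am^{-2/\nu})$. At the balancing value of $m$, (7) gives a matching bound. If that value is below one, (3) does. Hence

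$$\Phi(\varepsilon)=\Theta\big(\sqrt\kappa+A^{\nu/(\nu+2)}+\kappa^{2/(\nu+4)}A^{\nu/(\nu+4)}\big).\tag{8}$$

The metric is doubling, so Theorems 3.1 and 4.1 give $Q(512\varepsilon,\varepsilon)=\Theta(\Phi(\varepsilon))$, with no logarithmic loss. A larger initial error adds at most $O(\sqrt\kappa\log(\Delta/\varepsilon))$ queries.

**Graphs.** Take the energy constraint of a connected vertex-transitive graph. Let its Laplacian $\mathcal L$ have eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$, and set $\lambda_{n+1}=\infty$. Then $Q(512\varepsilon,\varepsilon)$ is within a factor $O(\log^2n)$ of

$$\min_{1\le m\le n}\Big\{m+\sqrt{m\kappa}+\frac1{\lambda_{m+1}\mu\varepsilon}\Big\}.\tag{9}$$

For the upper bound, the case $m=n$ is the identity map. For $m<n$, let $E=e^{-s\mathcal L}$ with $s=(\ln n)/\lambda_{m+1}$. By transitivity, $E_{ij}\le\operatorname{tr}(E)/n\le(m+1)/n$. Draw uniform candidates $j$ one after another, and let each unassigned $i$ accept $j$ with probability $nE_{ij}/(m+1)$. Then $a(i)$ has distribution $E_{i\cdot}$, and $O(m\log n)$ anchors are used in expectation. Since $I-E\preceq s\mathcal L$, (4) holds for one stratum and uniform $q$ with $V=2s$. Now apply Lemma 3.1.

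For the lower bound, fix $k\ge2$. Embed the vertices using an orthonormal basis of all eigenvectors with eigenvalue at most $\lambda_k$. By transitivity, a common scaling makes the images $e_i$ unit vectors. The pseudometric $\|e_i-e_j\|/\sqrt{\lambda_k}$ has energy at most one. Also $\frac1n\sum_j\langle e_i,e_j\rangle^2\le1/k$, so its balls of radius $\lambda_k^{-1/2}$ have mass at most $4/k$. Apply (7) at the largest $k$ with $k+\sqrt{k\kappa}\le1/(\lambda_k\mu\varepsilon)$, or (3) if no $k\ge2$ qualifies. This shows that $\Phi(\varepsilon)$ is at least a constant times (9). Now apply Theorem 4.1.

**Uneven data.** Let one point carry all but $1/m$ of the mass, and let $m$ mutually remote points share the rest. Then $\Phi=O(m+\sqrt\kappa)$ at every accuracy, whereas treating the anchors alike gives $m+\sqrt{m\kappa}$. Note also that (2) involves the squared $k$-*median* cost. This can be far smaller than the $k$-means cost used to place the anchors in [1].

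### 2.5 Algorithmic Complexity

The table compares query counts for a constant-factor error reduction in the manifold example.

| Method | Queries |
|---|---|
| Accelerated SGD [5] | $\sqrt\kappa+A$ |
| SVRG [2] | $n+\kappa$ |
| Katyusha [3] | $n+\sqrt{n\kappa}$ |
| Optimal | $\sqrt\kappa+A^{\nu/(\nu+2)}+\kappa^{2/(\nu+4)}A^{\nu/(\nu+4)}$ |

In this homogeneous example, the upper bound can also be obtained by tuning the clusters in [11]. Its optimality is new.

Algorithm 2 runs in polynomial time and makes no gradient queries. With its plan, $\frac1n\sum_jh_j$ is a weighted sum over the anchors. After preprocessing, Algorithm 1 therefore needs $O(d)$ arithmetic operations and at most one proximal step per query.

## 3 Convergence Analysis

We first analyze one phase, and then construct good plans.

**Lemma 3.1.** *Algorithm 1 satisfies*
$$\mathbb E F(\hat w)-F^*\le\tfrac14\big(F(w_0)-F^*\big)+\tfrac\varepsilon2 .$$
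*Its expected number of queries is $O\big(\sum_k(m_k+\sqrt{\kappa P_km_k})+V/(\mu\varepsilon)\big)$.*

*Proof.* The expected number of queries is at most $N+\sum_kK_km_k$. The stated bound follows because $\Lambda/\mu\le\sum_k\sqrt{\kappa P_km_k}$ and $m_k\ge1$.

Let $f^k=\frac1n\sum_{i\in I_k}f_i$, which is $LP_k$-smooth. Put $\beta_k=K_k/8$, so that $1/\tau_k=1+\beta_k$. Fix a step and write $z=z_t$, $z^+=z_{t+1}$ and $g=g_t$. Define
$$y_k^+=(1-\tau_k)\tilde w_k+\tau_kz^+,\qquad B_k=f^k(\tilde w_k)-f^k(y_k)-\langle\nabla f^k(y_k),\tilde w_k-y_k\rangle .$$

The conditional mean of $g$ is $\bar g=\sum_k\nabla f^k(y_k)$. To bound its variance, split $\nabla f_i(y_k)-h_i$ at $\nabla f_i(\tilde w_k)$.

For the first part, $\|\nabla f_i(y_k)-\nabla f_i(\tilde w_k)\|^2$ is at most $2L$ times the corresponding Bregman divergence of $f_i$, and $p_i\ge L\tau_k/(2n\Lambda)$. For the second part, $p_i\ge q_i/2$, and (4) applies because each map is drawn after its snapshot is fixed. Thus

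$$\mathbb E\|g-\bar g\|^2\le\sum_k\frac{8\Lambda}{\tau_k}\mathbb EB_k+4V.\tag{10}$$

Smoothness gives
$$\sum_k(1+\beta_k)f^k(y_k^+)\le\sum_k(1+\beta_k)f^k(y_k)+\langle\bar g,z^+-z\rangle+\frac\Lambda2\|z^+-z\|^2.$$
Decompose the inner product as
$$\langle\bar g,w^*-z\rangle+\langle g,z^+-w^*\rangle+\langle\bar g-g,z-w^*\rangle+\langle\bar g-g,z^+-z\rangle.$$
Since $y_k-z=\beta_k(\tilde w_k-y_k)$, convexity bounds the first term by
$$\sum_k\Big[f^k(w^*)-f^k(y_k)+\beta_k\big(f^k(\tilde w_k)-f^k(y_k)-B_k\big)\Big].$$
Optimality of the proximal step bounds the second by
$$R(w^*)-R(z^+)+\frac{\|z-w^*\|^2-\|z^+-w^*\|^2-\|z^+-z\|^2}{2\eta}.$$
The third has mean zero. The fourth is at most $\eta\|g-\bar g\|^2+\|z^+-z\|^2/(4\eta)$.

We have $\eta\Lambda\le1/16$ and $\tau_k\le1/2$. After (10) is inserted, the coefficients of $\|z^+-z\|^2$ and of every $B_k$ are therefore nonpositive. This leaves

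$$\mathbb E\Big[\sum_k\big((1+\beta_k)f^k(y_k^+)-\beta_kf^k(\tilde w_k)\big)+R(z^+)\Big]\le F^*+\frac{\mathbb E\|z-w^*\|^2-\mathbb E\|z^+-w^*\|^2}{2\eta}+4\eta V.\tag{11}$$

Average (11) over the $N$ steps. Fix a stratum, drop its index, and denote its successive snapshots by $\tilde w^0=w_0,\dots,\tilde w^K$. Each new snapshot is the mean of the points $y^+$ of the preceding epoch. By convexity, the stratum contributes at least
$$\frac1K\sum_{e=1}^K\big[(1+\beta)f(\tilde w^e)-\beta f(\tilde w^{e-1})\big]=\frac1K\sum_{e=1}^Kf(\tilde w^e)+\frac18f(\tilde w^K)-\frac18f(w_0).$$
The same telescoping, applied to the snapshot updates, gives
$$\frac1K\sum_{e=1}^K\tilde w^e+\frac18\tilde w^K=\frac1N\sum_{t=1}^Nz_t+\frac18w_0=\frac98\hat w .$$
So the contribution is at least $\frac98f(\hat w)-\frac18f(w_0)$, whatever the value of $K$. The same bound holds for $R$ by convexity. Consequently
$$\frac98\big(\mathbb EF(\hat w)-F^*\big)\le\frac18\big(F(w_0)-F^*\big)+\frac\mu{16}\|w_0-w^*\|^2+\frac{32V}{\mu N}.$$
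Strong convexity and the choice of $N$ finish the proof. ∎

**Lemma 3.2.** *If $\theta\rho=\mu\varepsilon$, then*
$$\frac{\rho}{9\theta}\le\Phi_\delta(\varepsilon)\le\frac{21\rho}\theta,$$
*and the map of Algorithm 2 has objective value at most $21\rho/\theta$ in (2).*

*Proof.* The ball of radius $r_i+\delta(i,j)$ around $j$ contains the ball of radius $r_i$ around $i$. Hence

$$|r_i-r_j|\le\delta(i,j).\tag{12}$$

In Algorithm 2, each sample $i$ is within $4r_i$ of an anchor, so $D(a)\le4\rho$. Distinct anchors $z,z'$ are more than $4\max\{r_z,r_{z'}\}$ apart. The cell of $z$ therefore contains the ball of radius $r_z$ around $z$. For $i$ in this cell, (12) gives $u(\pi_z)\le r_z\le5r_i$. Averaging over the samples yields $\theta U(a)\le5\rho$. The objective value is thus at most $(5+16)\rho/\theta$.

Conversely, take any map, and let a cell have anchor $z$, mass $\pi$ and mean distance $\bar\delta$ from $z$. Markov's inequality gives $\pi(z,2\bar\delta)\ge\pi/2$, so $r_z\le2\bar\delta+2u(\pi)$. By (12), $\rho\le3D(a)+2\theta U(a)$. Since $\theta\rho=\mu\varepsilon$,
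$$\frac{3D(a)}\theta\le\frac\rho{2\theta}+\frac{9D(a)^2}{2\mu\varepsilon}.$$
Therefore $\rho/\theta\le4U(a)+9D(a)^2/(\mu\varepsilon)$. ∎

**Lemma 3.3.** *For every $\mathcal D$ and $\varepsilon$, some plan satisfies*
$$\sum_k\big(m_k+\sqrt{\kappa P_km_k}\big)+\frac V{\mu\varepsilon}=O\big(\Phi(\varepsilon)\log^2n\big).$$

*Proof.* Consider a game. One player chooses $\delta\in\mathcal D$. The other chooses an anchor map $a$ and a probability vector $q'$ with all $q'_i\ge1/(2n)$, and pays
$$U(a)+\frac1{\mu\varepsilon}\sum_i\frac{\delta(i,a(i))^2}{n^2q'_i}.$$
Against a fixed $\delta$, the payment can be held to $2\Phi(\varepsilon)$. To see this, take the best map, and let $q'$ be the average of the uniform and the distance-proportional distributions.

The payment is continuous, and it is affine in the squared distances, which range over a compact convex set. The minimax theorem therefore gives a random pair $(a,q')$ whose expected payment is at most $2\Phi(\varepsilon)$ for every $\delta\in\mathcal D$.

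Put $q=\mathbb Eq'$, and let $J=1+\lfloor\log_2n\rfloor$ be the number of cell classes. By Markov's inequality, each $i$ has a class $k(i)$ such that the event
$$E_i=\{\text{the cell of $i$ has class $k(i)$, and } q'_i\le2q_i\}$$
has probability at least $1/(2J)$. Define $I_k=\{i:k(i)=k\}$.

To draw the map of stratum $k$, draw independent pairs until $E_i$ has occurred for every $i\in I_k$. Give $i$ its anchor from the first draw in which $E_i$ occurred. The expected number of draws is $O(J^2)$.

Let $M_k$ be the expected number of class-$k$ cells in one draw. Wald's identity gives $m_k=O(J^2M_k)$. The lower bound on $\Pr(E_i)$ gives $P_k\le2JM_k2^{-k}$. Hence the sum in the statement is $O(J^2\,\mathbb EU(a))$.

Finally, for every $\delta\in\mathcal D$,
$$\frac{\mathbb E[\delta(i,a(i))^2\mid E_i]}{q_i}\le4J\,\mathbb E\,\frac{\delta(i,a(i))^2}{q'_i}.$$
So (4) holds with $V_k=8J\mu\varepsilon\,\Phi(\varepsilon)$, and there are at most $J$ strata. ∎

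**Theorem 3.1.** *Under Assumptions 2.1 and 2.2,*
$$Q(\Delta,\varepsilon)=O\big(\Psi(\Delta,\varepsilon)\log^2n\big).$$
*If $\mathcal D$ is a single pseudometric, Algorithms 1 and 2 achieve $O(\Psi(\Delta,\varepsilon))$.*

*Proof.* Run phases with targets $2^j\varepsilon$ for $j=\lfloor\log_2(\Delta/\varepsilon)\rfloor,\dots,0$. By Lemma 3.1, a phase whose expected initial error is at most twice its target meets that target in expectation. For a single pseudometric, its cost is $O(\Phi(2^j\varepsilon))$ by Lemma 3.2 and (6). In general, use Lemma 3.3. ∎

**Remarks.** All queries lie in the domain of $R$, so the upper bound needs Assumption 2.2 only there. For example, take the logistic loss with features $\|x_i\|\le1$, labels $y_i=\pm1$ and the constraint $\|w\|\le B$. One may then use $\delta(i,j)=(1+B/4)\|y_ix_i-y_jx_j\|$. The method has no error floor, because the anchors are reselected as the target decreases.

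## 4 Matching Lower Bounds

We turn an expensive facility location problem into many separated sets of samples, and plant a hard function on each set.

Assume $\Delta\ge512\varepsilon$. Fix $\varepsilon_1\in[128\varepsilon,\Delta/4]$ and a pseudometric $\delta\in\mathcal D$ attaining $\Phi(\varepsilon_1)$.

### 4.1 From Geometry to Independent Functions

Call $\Gamma\ge4$ a *separation constant* if the following holds. For every $s>0$, at least half of any set of samples can be covered by subsets of it that have diameter at most $s/2$ and mutual distance at least $2s/\Gamma$.

The value $\Gamma=8\log_2n$ always works, by the standard ball-growing argument. Grow a ball in increments of $2s/\Gamma$ until the next increment at most doubles its number of remaining points. Its radius is then at most $s/4$. Keep this ball, remove the enlarged ball, and repeat.

For metrics of bounded doubling dimension, $\Gamma=O(1)$ works. Such a metric has random partitions of diameter at most $s/2$ in which each ball of radius $\Omega(s)$ is uncut with probability at least $1/2$ [19]. Keep the points whose balls are uncut.

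**Lemma 4.1.** *There are a number $t>0$ and sets of samples $X_j$, with masses $\pi_j$ and heights $H_j>0$, with the following properties. Write $b_j=\pi_jH_j$ and $T=\sum_jb_j/t$.*

1. *$\delta(X_j,X_l)\ge H_j+H_l$ for $j\ne l$.*
2. *$t/n\le b_j\le t(1+\sqrt{\kappa\pi_j})$.*
3. *$t^2T=\mu\varepsilon_1$ and $T=\Omega(\Phi(\varepsilon_1)/\Gamma^2)$.*

*Proof.* In (5), choose $\theta$ with $\theta\rho=8\Gamma^2\mu\varepsilon_1$. Group the samples into levels $\{i:s\le r_i<2s\}$, where $s$ runs over the integer powers of two. Keep either the even or the odd levels, whichever carry at least half of $\sum_ir_i$. In each kept level, take the subsets provided by $\Gamma$ and give them height $s/\Gamma$. Put $t=\theta/\Gamma$.

Property 1 holds within a level by construction. By (12), kept levels $s<s'$ are at distance at least $s'-2s\ge s'/2$, so it also holds across levels.

Let $i\in X_j$ lie in level $s$. Every $r\in[s/2,r_i)$ satisfies $r<u(\pi(i,r))\le u(\pi_j)$. Hence $s\le u(\pi_j)$, which is the upper bound in Property 2. The lower bound follows from $2s>r_i\ge u(1)\ge2\theta$ and $\pi_j\ge1/n$.

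The choice of parity, the covering and the rounding of $r_i$ each lose at most a factor two. Thus $T\ge\rho/(8\theta)$, and so $t^2T\ge\mu\varepsilon_1$. Lemma 3.2 and (3) give $T=\Omega(\Phi(\varepsilon_1)/\Gamma^2)$. Finally, shrink $t$ and all heights by a common factor to make $t^2T=\mu\varepsilon_1$. ∎

**Lemma 4.2.** *Let each $g_j$ be convex, $b_j$-Lipschitz and $L\pi_j$-smooth. Then*
$$F(w)=\sum_jg_j(w)+\frac\mu2\|w\|^2$$
*has a representation (1) satisfying both assumptions, in which each query can be simulated by at most one query to one $g_j$.*

*Proof.* Let $\varphi_j(i)=c_j(H_j-\delta(i,X_j))_+$, where $c_j\le1$ is chosen so that $\varphi_j$ has mean $b_j$. By Property 1, these functions have disjoint supports. Set
$$f_i=\sum_j\frac{\varphi_j(i)}{b_j}\,g_j,\qquad R(w)=\frac\mu2\|w\|^2.$$
Each $f_i$ is a known multiple of at most one $g_j$, and it is convex and $L$-smooth. The mean of the $f_i$ is $\sum_jg_j$. Moreover,
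$$\|\nabla f_i(w)-\nabla f_{i'}(w)\|\le\sum_j|\varphi_j(i)-\varphi_j(i')|\le\delta(i,i').$$
The last inequality is clear when only one support is involved. If $i$ and $i'$ lie in different supports $j$ and $l$, the sum is at most $H_j+H_l-\delta(i,X_j)-\delta(i',X_l)$. Property 1 bounds this by $\delta(i,i')$. ∎

Below, $w_0=0$ and every unused $g_j$ is zero. We fix an algorithm with error at most $\varepsilon$ and expected cost at most $Q$ on all admissible instances.

**Hidden directions.** Two of our constructions use variables $x_r=\langle v_r,w^{(r)}\rangle$. Here the $w^{(r)}\in\mathbb R^{d_0}$ are separate blocks of $w$, and the $v_r$ are independent uniform unit vectors. For a small $c>0$, call $w$ *blind* if $|x_r|\le c\|w\|$ for every $v_r$ not yet discovered.

In both constructions, the answer to a blind query is given by a rule that uses the discovered directions and at most one more. That direction is then declared discovered.

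Consider the idealized oracle that always answers by this rule. Against it, each query is independent of the undiscovered directions. By Chebyshev's inequality, blindness fails with probability at most $1/(c^2d_0)$ per direction and query. The real and idealized runs agree until it fails. As $d_0\to\infty$, any fixed number of initial queries are therefore blind with probability $1-o(1)$, and so is an output produced by that time. We choose $c$ small first and $d_0$ large afterwards. No bound on the norms of the queries is needed.

### 4.2 The Cost of One Accuracy Level

**Lemma 4.3.** *$Q=\Omega(T)$.*

*Proof.* Suppose first that $T<8192$. Let every $f_i$ equal the same function $\pm\sqrt{2\mu\varepsilon_1}\,w$ on the real line, with a random sign. Without a query, the expected error is at least $\varepsilon_1/2$. Hence $Q\ge1/2$.

Now let $T\ge8192$. Call $j$ *heavy* if $b_j\ge16t$, and *light* otherwise.

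*Case 1: the heavy indices carry at least half of $\sum_jb_j$.* Give each heavy $j$ its own group of variables, so that $F$ separates over the groups. Within one group, put
$$K=\Big\lfloor\frac{b_j}{16t}\Big\rfloor,\qquad G=8Kt,\qquad \ell=64\mu K^2,\qquad \zeta=\frac{8G}\ell,$$
$$h(w)=\max_{1\le r\le K}\big\{x_r+(K-r)(\zeta+2c\|w\|)\big\},$$
$$g_j(w)=\min_y\Big\{Gh(y)+\frac\ell2\|y-w\|^2\Big\}.$$
For small $c$, each piece of $h$ is convex and $2$-Lipschitz. So $g_j$ is convex, $\ell$-smooth and $2G$-Lipschitz, with $2G\le b_j$. Property 2 gives $\sqrt{\kappa\pi_j}\ge16K-1\ge8K$, so $\ell\le L\pi_j$. Lemma 4.2 applies.

Suppose $v_1,\dots,v_s$ are discovered. At a blind point, piece $s+1$ exceeds every later piece by at least $\zeta$. It therefore dominates them throughout the ball of radius $2G/\ell$ around that point. This ball contains the minimizing $y$, both for $h$ and for the maximum of its first $s+1$ pieces. So the answer depends only on $v_1,\dots,v_{s+1}$.

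Write $F_j=g_j+\frac\mu2\|\cdot\|^2$ and $E=G^2/(\mu K)=64t^2K/\mu$. We have three estimates.

- Taking $w^{(r)}=-Gv_r/(\mu K)$ gives $\min F_j\le-3E/8+O(c)$.
- The bound $h\ge\frac1K\sum_rx_r$ gives $\min F_j\ge-E/2-E/128$. Also $F_j(0)\le E/8$, so the initial error is at most $E$.
- The bound $h\ge x_K$ gives $F_j(w)\ge-E/128-O(c^2)$ whenever $|x_K|\le c\|w\|$.

The total initial error is thus at most $64t^2\sum_jK_j/\mu\le4\varepsilon_1\le\Delta$.

Let $N_j$ count the queries to $g_j$. Except on an event of probability $o(1)$, if $N_j<K_j$ then group $j$ contributes error at least $E/4=16t^2K_j/\mu$. Since $K_j\Pr(N_j<K_j)\ge K_j-\mathbb EN_j$,
$$\varepsilon\ge\frac{16\varepsilon_1}T\Big(\sum_jK_j-Q\Big)-o(1).$$
Now $\sum_jK_j\ge T/64$ and $\varepsilon\le\varepsilon_1/128$ give $Q\ge T/128$.

*Case 2: the light indices carry at least half.* Let $b\in[tT/2,\,tT]$ be the sum of their $b_j$, and put $\beta=32\sqrt{t/b}\le1/2$. In dimension one, set $g_j(w)=s_jb_jw/20$ for light $j$. The signs $s_j$ are independent. Their common mean is $\beta$ or $-\beta$, with equal probability.

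The sum $Y=\sum_js_jb_j$ has mean $\pm\beta b$ and variance at most $16tb$. With probability at least $15/16$, it lies within $\beta b/2$ of its mean. On that event the initial error $Y^2/(800\mu)$ lies in $[0.16\,\varepsilon_1,\ 2.88\,\varepsilon_1]$, so the instance is admissible.

On that event, the output has the sign of $-Y$ except with probability $1/16$, since any other output has at least the initial error. Also, the algorithm makes more than $16Q$ queries with probability at most $1/16$.

We can therefore identify the bias with probability at least $13/16$ from at most $16Q$ signs. Each sign contributes at most $3\beta^2$ to the Kullback–Leibler divergence. Pinsker's inequality gives $Q=\Omega(\beta^{-2})=\Omega(T)$. ∎

### 4.3 The Cost of Further Accuracy Levels

The next lemma shows that the cost recurs as the error decreases.

**Lemma 4.4.** *If $\varepsilon_1/\varepsilon\ge(2n\kappa)^{20}$, then $Q=\Omega\big(T\log(\varepsilon_1/\varepsilon)/\log^2n\big)$.*

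*Proof.* Property 2 gives $1/n\le T\le\sum_j(1+\sqrt{\kappa\pi_j})\le2n\kappa$. Grouping the masses dyadically, we find $\pi\ge1/n$ and $m$ sets with masses in $[\pi,2\pi)$ such that

$$m(1+\sqrt{\kappa\pi})=\Omega(T/\log n).\tag{13}$$

Put
$$\ell=\frac{L\pi}8,\qquad \gamma=\Big(1+\sqrt{\mu/\ell}\Big)^{-2},\qquad \alpha=\frac t{2n\ell},\qquad N=\Big\lfloor\frac{\log(\varepsilon_1/\varepsilon)}{4\log(1/\gamma)}\Big\rfloor.$$
Then $\mu\gamma\le\ell(1-\gamma)^2$. Since $\mu/\ell\le8n$, we also have $N\ge1$ and

$$\log(1/\gamma)=O\Big(\frac{\log n}{1+\sqrt{\kappa\pi}}\Big).\tag{14}$$

For $1\le r\le N$, let $G_r=\mu\alpha\sum_{s=r}^N\gamma^s$. These numbers satisfy
$$G_r\le\ell\alpha(\gamma^{r-1}-\gamma^r),\qquad \sum_rG_r\le\ell\alpha .$$
Let $h_r$ vanish on $(-\infty,0]$ and have derivative $h_r'(x)=\min\{\ell x,G_r\}$ for $x>0$.

Give each $r$ an independent, uniformly random *owner* among the $m$ sets. With $x_0=\alpha$ and $\chi(w)=\sqrt{1+\|w\|^2}$, define for each of these sets
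$$g_j(w)=\sum_{r\text{ owned by }j}h_r\big(x_{r-1}-x_r-2c\chi(w)\big)+2c\chi(w)\sum_{r=1}^NG_r .$$
This expression is jointly convex in $(x,\chi)$ and nondecreasing in $\chi$, so $g_j$ is convex. Its smoothness constant is at most $4\ell+O(c)\le L\pi$. For small $c$, its Lipschitz constant is at most $2\sum_rG_r\le t/n\le b_j$. Lemma 4.2 applies.

Since $F\ge0$, the initial error is at most
$$\frac{\ell\alpha^2}2+O(c)\le\frac{\varepsilon_1}{nT}+O(c)\le\Delta.$$

When $c=0$, the minimizer is $w^{(r)}=\alpha\gamma^rv_r$. Indeed, at this point $h_r'=G_r$ for every $r$, and $G_r-G_{r+1}=\mu\alpha\gamma^r$ with $G_{N+1}=0$. By strong convexity, the minimizer moves by $O(c)$ when $c>0$.

A blind output made before $v_N$ is discovered is thus at distance at least $\alpha\gamma^N/2$ from the minimizer. Its error is at least

$$\frac{\mu\alpha^2\gamma^{2N}}8\ge\frac{\varepsilon_1\gamma^{2N}}{(n\kappa)^3}\ge\frac{\sqrt{\varepsilon\varepsilon_1}}{(n\kappa)^3}>5\varepsilon .\tag{15}$$

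Suppose $v_1,\dots,v_s$ are discovered. At a blind point, every $h_r$ with $r\ge s+2$ has a negative argument. So only a query to the owner of $s+1$ discovers a new direction. The last term of $g_j$ is the same for all $j$, so the answers reveal nothing about later owners.

Given the past, each discovery therefore takes at least $m/2$ queries with probability at least $1/2$. By comparison with a binomial variable, all $N$ discoveries take at least $Nm/4$ queries with probability at least $1/2$.

If $Q\le Nm/16$, Markov's inequality shows that the algorithm stops before discovering $v_N$ with probability at least $1/4-o(1)$. By (15), its expected error then exceeds $\varepsilon$. Hence $Q>Nm/16$, and (13) and (14) finish the proof. ∎

Together with Theorem 3.1, these lemmas give our main result.

**Theorem 4.1.** *There is a universal constant $C$ such that, for every geometry $\mathcal D$, every $\kappa\ge1$ and all $\Delta\ge512\varepsilon>0$,*

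$$\boxed{\ \frac{\Psi(\Delta,\varepsilon)}{C\log^5(2n\kappa)}\ \le\ Q(\Delta,\varepsilon)\ \le\ C\,\Psi(\Delta,\varepsilon)\log^2n\ }$$

*Moreover, $Q(\Delta,\varepsilon)\ge\Phi(\varepsilon)/(C\Gamma^2)$ whenever $\Gamma$ is a separation constant for all members of $\mathcal D$.*

*Proof.* The upper bound is Theorem 3.1. The last statement follows from Lemmas 4.1 and 4.3 with $\varepsilon_1=128\varepsilon$, together with (3).

Lemmas 4.3 and 4.4 give $Q=\Omega\big(T\log(\varepsilon_1/\varepsilon)/\log^2(2n\kappa)\big)$ for every permitted $\varepsilon_1$. Take $\varepsilon_1=2^j\varepsilon$ and $\Gamma=8\log_2n$ to obtain

$$(j+1)\,\Phi(2^j\varepsilon)=O\big(Q\log^4(2n\kappa)\big).\tag{16}$$

This covers all indices in $\Psi$ except the first seven and the last two. Monotonicity and (3) extend it to those.

By (3), the values of $\Phi$ fall into $O(\log n)$ dyadic ranges. Within one range, the terms of $\Psi$ sum to at most twice the left side of (16) at the largest index of that range. Summing over the ranges proves the lower bound. ∎

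**Remarks.** Some logarithmic loss is unavoidable for formula (2). Take the path metric of a bounded-degree expander, with $\kappa=1$ and $A=1/(\mu\varepsilon)\in[1,n^{1/4}]$. Then (7) gives $\Phi(\varepsilon)=\Omega(A\log^2n)$. On the other hand, the Poincaré inequality gives $V=O(1)$ for one uniformly random anchor, so $Q(512\varepsilon,\varepsilon)=O(A)$. The factor $\Gamma^2$ is therefore sharp. We have not optimized the other logarithms.

## 5 Concluding Remarks

Among all ways of exploiting pairwise similarity of gradients, in the sense of Assumption 2.2, propagation from anchors is optimal up to logarithms on every data set. The number and positions of the anchors are given by the facility location problem (2), which a greedy rule solves within a constant factor.

The result has three limitations.

- It counts gradient queries. For a single metric the method is also computationally efficient, but Lemma 3.3 gives no efficient construction for a general $\mathcal D$.
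- The lower bound uses general convex losses in high dimension. Linear models with known features have additional structure.
- Non-convex losses, and oracles that return proximal points of the $f_i$, are not covered.
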